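\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}

\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\IF}{\mathrm{IF}_0}

\title{Double robustness of the $e$-score: a short proof by pooling strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Doubly robust estimators of causal effects become unstable when some
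  treatment probabilities are small. To stabilize them, D\'iaz (2018)
  averaged the propensity score over the level sets of a residual
  regression, and called the result the $e$-score. His main theorem
  says that weighting by this score preserves double robustness. We
  give a short proof of the theorem in full generality. The proof
  averages the definition of the residual regression over its own
  level sets, and needs only the elementary rules of conditional
  expectation. We also examine the second theorem proposed in that
  paper, on asymptotic linearity. An example with one binary covariate
  shows that it does not hold as stated, and we identify the term
  missing from its expansion.
\end{abstract}

\section{Introduction}

Adjustment for confounding in an observational study commonly involves
dividing by the propensity score, the probability of treatment given
the covariates \citep{RR83}. Doubly robust estimators apply these
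weights to the residuals of an outcome regression, and remain
consistent if either of the two fitted functions is consistent
\citep{RRZ94}. Covariates that predict treatment strongly make the
weights erratic, even when they do nothing to remove bias.

One remedy is to let the propensity score depend on less.
\citet{vdLG10} showed that it need only depend on the error of the
outcome regression, a property called \emph{collaborative double
  robustness}. That error is unknown, so \citet{Diaz18} proposed the
$e$-score, which can be estimated by two univariate regressions. His
main result (his Theorem~2) is that the $e$-score can take the place
of the propensity score without loss of double robustness. Related
reductions are studied by \citet{BCvdL20}, \citet{DF21} and
\citet{dA26}. \citet[Appendix~E]{YE25} define analogues of the
$e$-score that average inverse weights rather than probabilities. For
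the $e$-score theorem itself, the only proof we know of is the
original one.

Our main contribution is a simpler proof of this theorem. It rests on
the fact that strata in which the treated have the same mean can be
pooled without changing that mean. This fact is classical. It lies
behind adjustment cells in surveys \citep{Little86} and prognostic
scores \citep{Hansen08}; see also \citet{HH22}. Reducing covariates
first by treatment and then by outcome appears in \citet{dLWR11}. What
we add is the observation that one application of the pooling rule
produces the $e$-score and proves the theorem. Our second
contribution, which is independent of the first, is a counterexample
to the asymptotic linearity theorem of \citet[Theorem~3]{Diaz18},
together with a corrected expansion.

\section{Notation and Estimation Problem}

We observe $n$ independent copies of $O=(W,A,Y)\sim\PP$, consisting of
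covariates $W$, a treatment $A\in\{0,1\}$ and an outcome $Y\in[0,1]$.
Write $\PP f=\int f\,d\PP$, let $\Pn f$ be the sample mean of $f$, and
let $\|\cdot\|$ be the $L_2(\PP)$ norm. The propensity score, the
outcome regression and the target are
\[
  g(W)=\PP(A=1\mid W),\qquad m(W)=E(Y\mid A=1,W),\qquad
  \theta=E\{m(W)\}.
\]
We usually omit the argument $W$, so that $E(\,\cdot\mid g)$ means
conditioning on $g(W)$. Identities between random variables hold
almost surely. Like D\'iaz, we work under the following assumption.

\begin{assumption}[Strong positivity]\label{a:pos}
  There is an $\epsilon>0$ such that $g>\epsilon$ almost surely.
\end{assumption}

In the absence of unmeasured confounding, $\theta$ is the mean outcome
had everyone been treated. This interpretation plays no part in the
proofs.

\subsection{Existing results on double robustness}

For a pair $\lambda=(\gamma,\mu)$ of functions of $W$, put
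\[
  D_{\lambda,\theta}(O)=\frac{A}{\gamma(W)}\{Y-\mu(W)\}+\mu(W)-\theta .
\]
Ordinary double robustness says that $\PP D_{\lambda,\theta}=0$ when
$\gamma=g$ or $\mu=m$. The collaborative version adds the choice
$\gamma=\PP(A=1\mid m-\mu)$. Both can be read off the product formula
\begin{equation}\label{eq:product}
  \PP D_{\lambda,\theta}=E\left\{\frac{(m-\mu)(A-\gamma)}{\gamma}\right\},
\end{equation}
which is also the starting point of D\'iaz's proof. We recall these
facts for comparison only; our proof of Theorem~\ref{t:main} does not
invoke them.

\section{Double robustness of the $e$-score by pooling strata}

Let $g_1$ and $m_1$ be integrable functions of $W$. In applications
they are the $L_2(\PP)$ limits, right or wrong, of estimators of $g$
and $m$.

\begin{definition}[$e$-score; \citealp{Diaz18}]
  The residual regression $r_1$ and the $e$-score $e_1$ are
  \[
    r_1=E(Y-m_1\mid A=1,\,g_1),\qquad e_1=E(g_1\mid r_1).
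  \]
\end{definition}

Thus $r_1$ is a function of $g_1$, and $e_1$ is a function of $r_1$.
Set $\lambda_1=(e_1,m_1)$. It is understood that $e_1\ne0$, since
otherwise $D_{\lambda_1,\theta}$ is undefined.

\begin{theorem}[Double robustness; Theorem~2 of \citealp{Diaz18}]\label{t:main}
  If $g_1=g$ or $m_1=m$, then $\PP D_{\lambda_1,\theta}=0$.
\end{theorem}

The proof is in Section~\ref{s:main} of the Supplementary Materials.
Its idea is as follows. Let $g_1=g$ and $Z=A(Y-m_1)$. In a stratum of
the propensity score, a fraction $g$ of the units is treated and their
mean residual is $r_1$, so $Z$ has mean $r_1g$. Now pool the strata
that share a value of $r_1$. The factor $r_1$ is unchanged, and the
factor $g$ is replaced by its average, which is $e_1$:
\[
  E(Z\mid g)=r_1\,g\qquad\Longrightarrow\qquad E(Z\mid r_1)=r_1\,e_1 .
\]
Hence $Z/g$ and $Z/e_1$ have the same mean, and this is what the
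theorem asserts.

The original proof first derives \eqref{eq:product}, which contains
neither $Y$ nor $r_1$ explicitly, and then transforms it through a
chain of eleven equalities. It replaces $A$ by $g$, restores $A$ and
$Y$ by inverse weighting, conditions on $g$ to make $r_1$ appear,
replaces $g$ by $A$ again, and conditions on $r_1$ to cancel $A-e_1$.
We also condition on $g$ and on $r_1$, as the definitions dictate. The
saving comes from conditioning the unweighted residual $Z$ and
dividing only at the end. The product formula, the exchanges back and
forth between $A$ and $g$, and the orthogonality argument for $A-e_1$
are then unnecessary. Each of the three conditional expectations that
remain is read from a definition: that of $m$, that of $r_1$, and that
of $e_1$.

\begin{remark}
  Taking conditional means given $r_1$ in place of means, the same
  proof yields
  \[
    E\left\{\frac{A}{e_1}(Y-m_1)+m_1\,\Big|\,r_1\right\}=E(m\mid r_1).
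  \]
  So double robustness holds within each pooled stratum.
\end{remark}

\begin{remark}
  If $m_1$ is bounded, Assumption~\ref{a:pos} can be weakened to
  $g>0$. The proof needs only that $Z/g$ and $Z/e_1$ be integrable. We
  always have $E(A/g)=1$. If $g_1=g$, then $e_1>0$ and
  $E(A/e_1)=E(g/e_1)=1$. If $m_1=m$, then $e_1$ is constant.
\end{remark}

\section{Asymptotic Linearity}

\citet{Diaz18} builds the following targeted estimator, the
$e$-TMLE-AL, from initial estimators $\hat g$ and $\hat m$.
\begin{enumerate}[label=Step~\arabic*.,align=left,leftmargin=*]
\item \textit{Smoothing.} Compute three Nadaraya--Watson regressions:
  $\hat r$, of $Y-\hat m$ on $\hat g$ among the treated; $\hat e$, of
  $\hat g$ on $\hat r$; and $\hat q$, of $A(1/\hat e-1/\hat g)$ on
  $\hat m$.
\item \textit{Targeting.} Let $\tilde m$ maximize the Bernoulli
  log-likelihood of the treated outcomes in the model
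  $\logit m_\beta=\logit\hat m+\beta_1/\hat e+\beta_2\,\hat q/\hat g$.
\item \textit{Substitution.} Return $\hat\theta=\Pn\tilde m$.
\end{enumerate}
Fitted functions are held fixed inside expectations. With this
convention $\hat q$ estimates
\[
  q=E(u\mid\hat m),\qquad\text{where } u=g\,(1/\hat e-1/\hat g).
\]

Let $p=\PP(A=1)$ and $g_m=\PP(A=1\mid m)$. Theorem~3 of \citet{Diaz18}
assumes that an $L_2(\PP)$ neighborhood of $(e_1,m_1)$ is Donsker, and
that $\|\hat m-m\|(\|\hat g-g\|+\|\hat q-q\|)=o_P(n^{-1/2})$. Its
conclusion is
\begin{equation}\label{eq:claim}
  \hat\theta-\theta=(\Pn-\PP)\IF+o_P(n^{-1/2}),
\end{equation}
where
\[
  \IF=\frac Ag\left(1-\frac{g_m-g}{p}\right)(Y-m)+m-\theta .
\]
This can fail even when both initial estimators are exact.

\begin{proposition}[Counterexample]\label{p:counter}
  Let $W$ be uniform on $\{0,1\}$, with $g(0)=1/4$ and $g(1)=3/4$. Let
  $Y$ be uniform on $\{0,1\}$ and independent of $(W,A)$. Take
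  $\hat g=g$ and $\hat m=m=1/2$. In Step~1 use the uniform kernel on
  $[-1,1]$ and a bandwidth $b_n\to0$ with $n^{1/2}b_n\to\infty$, such
  as $n^{-1/5}$. Then the hypotheses of D\'iaz's Theorem~3 hold, but
  $n^{1/2}(\hat\theta-\theta)$ converges in law to $N(0,2/3)$, whereas
  $\var(\IF)=1/2$.
\end{proposition}

\subsection{A corrected expansion}

We use the following conditions. They differ from the original ones
mainly in referring to the targeted fit $\tilde m$, and in making
explicit the bounds and limits that the original argument uses.

\begin{condition}[Regularity]\label{c:reg}
  With probability tending to one, the maximizer in Step~2 exists, the
  functions $1/\hat e$, $1/\hat g$ and $\hat q$ are bounded by a fixed
  constant, and
  $\hat f=A(1/\hat e-\hat q/\hat g)(Y-\tilde m)+\tilde m$ lies in a
  fixed $\PP$-Donsker class.
\end{condition}

\begin{condition}[Limits]\label{c:lim}
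  $(\tilde m,\hat g,\hat e,\hat q)\to(m,\,g,\,p,\,g_m/p-1)$ in
  $L_2(\PP)$, in probability.
\end{condition}

\begin{condition}[Rates]\label{c:rate}
  $\|\tilde m-m\|(\|\hat g-g\|+\|\hat q-q\|)=o_P(n^{-1/2})$.
\end{condition}

\begin{theorem}[Expansion of the $e$-TMLE-AL]\label{t:al}
  Under Conditions \ref{c:reg}--\ref{c:rate},
  \[
    \hat\theta-\theta=(\Pn-\PP)\IF+R_n+o_P(n^{-1/2}),\qquad
    R_n=\PP\{(u-q)(m-\tilde m)\}.
  \]
  In particular, \eqref{eq:claim} then holds if and only if
  $R_n=o_P(n^{-1/2})$.
\end{theorem}

The example of Proposition~\ref{p:counter} also satisfies
\ref{c:reg}--\ref{c:rate}, so $R_n$ cannot be omitted.

\begin{remark}
  The function $u-q$ is orthogonal to functions of $\hat m$, but
  neither $m$ nor $\tilde m$ need be such a function. The proof of
  Lemma~1 in \citet{Diaz18} sets $\PP\{(u-q)m\}$ to zero, although for
  constant $\hat m$ it equals $\cov(u,m)$. That lemma is also derived
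  for $\hat m$ and then applied to $\tilde m$, which loses
  $\PP\{(u-q)\tilde m\}$. Our example exploits the second gap. Neither
  gap affects Theorem~\ref{t:main}.
\end{remark}

\section{Discussion}

When the propensity score is correct, the $e$-score is the treatment
probability in the strata obtained by pooling levels of the propensity
score with equal mean residual. Its double robustness follows directly
from this description. Inference is more delicate, because the
targeting step can bring back covariates that the pooling removed. In
Proposition~\ref{p:counter} it brings back the instrument $W$, and the
expected gain in precision is lost. We leave open which general
conditions on the smoothers and the targeting step make $R_n$
negligible.

\appendix
\section{Supplementary Materials}

\subsection{Theorem~\ref{t:main}}\label{s:main}

\begin{proof}
  Let $Z=A(Y-m_1)$. By the definitions of $m$ and $g$,
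  \begin{equation}\label{eq:W}
    E(Z\mid W)=(m-m_1)\,g .
  \end{equation}
  Dividing by $g$ and taking means gives $E(Z/g)=\theta-E(m_1)$, so
  \begin{equation}\label{eq:diff}
    \PP D_{\lambda_1,\theta}=E(Z/e_1)-E(Z/g).
  \end{equation}
  If $m_1=m$, both terms vanish by \eqref{eq:W}. If $g_1=g$, the
  definition of $r_1$ gives
  \begin{equation}\label{eq:g}
    E(Z\mid g)=r_1\,\PP(A=1\mid g)=r_1\,g .
  \end{equation}
  Since $r_1$ is a function of $g$, averaging \eqref{eq:g} given $r_1$
  yields
  \begin{equation}\label{eq:r}
    E(Z\mid r_1)=r_1\,E(g\mid r_1)=r_1\,e_1 .
  \end{equation}
  Divide \eqref{eq:g} by $g$ and \eqref{eq:r} by $e_1$, and take means.
  Both terms in \eqref{eq:diff} equal $E(r_1)$.
\end{proof}

Each divisor above is a function of the conditioning variable, so it
passes inside the conditional expectation. All the means exist because
$Z$ is integrable and the divisors are bounded away from zero. Indeed,
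$e_1\ge\epsilon$ if $g_1=g$, while if $m_1=m$ then $r_1=0$ and $e_1$
is a nonzero constant.

\subsection{Proposition~\ref{p:counter}}

\begin{proof}
  The rate hypothesis holds because $\hat m=m$. The Donsker hypothesis
  holds because $O$ takes finitely many values. Here $g_m=p=1/2$, so
  $\IF=2A(Y-1/2)$, which has variance $1/2$.

  Let $\bar A_w$ be the treated fraction of the sample units with
  $W=w$, and let $\bar Y_w$ be the mean outcome of those treated
  units. The identities below hold with probability tending to one.
  Since $b_n\to0$, we have $\hat r(w)=\bar Y_w-1/2=O_P(n^{-1/2})$. The
  two values of $\hat r$ are therefore within $b_n$ of each other, and
  $\hat e$ is the constant $\Pn g=1/2+O_P(n^{-1/2})$. Since $\hat m$
  is constant, so is $\hat q$. Using $\Pn(g/\hat e)=1$, we get
  \begin{align*}
    \hat q=\Pn\{A(1/\hat e-1/g)\}
    &=\Pn\{(A-g)(1/\hat e-1/g)\}\\
    &=\Pn\{(A-g)(2-1/g)\}+O_P(n^{-1}).
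  \end{align*}
  Thus $n^{1/2}\hat q$ has a nondegenerate normal limit, and
  $\hat q\ne0$ with probability tending to one.

  When $\hat q\neq0$, the covariates $1/\hat e$ and $\hat q/g$ span
  all functions on $\{0,1\}$. The model in Step~2 is then saturated,
  so $\tilde m(w)=\bar Y_w$. Consequently
  \[
    \hat\theta-\theta=\Pn\left\{\frac{A(Y-1/2)}{\bar A_W}\right\}
    =\Pn\left\{\frac{A(Y-1/2)}{g}\right\}+O_P(n^{-1}).
  \]
  The last summand has mean zero and variance $E\{1/(4g)\}=2/3$, and
  the central limit theorem gives the stated limit.
\end{proof}

In this example $\tilde m-m$, $\hat e-p$, $\hat q$ and
$q=p/\hat e-1$ are all $O_P(n^{-1/2})$, and $g_m/p-1=0$. As the sample
space is finite, Conditions \ref{c:reg}--\ref{c:rate} hold as well.

\subsection{Theorem~\ref{t:al}}

We follow the standard decomposition of a targeted estimator
\citep{vdLR06}, and use Lemma~19.24 of \citet{vdV98}: if $\hat f$ lies
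in a fixed $\PP$-Donsker class with probability tending to one, and
$\|\hat f-f\|=o_P(1)$ for some $f\in L_2(\PP)$, then
$(\Pn-\PP)(\hat f-f)=o_P(n^{-1/2})$.

\begin{proof}
  Let $\hat v=1/\hat e-\hat q/\hat g$. Subtracting the two score
  equations of Step~2 gives $\Pn\{A\hat v(Y-\tilde m)\}=0$. Hence
  $\hat\theta=\Pn\hat f$, and
  \[
    \hat\theta-\theta=(\Pn-\PP)\hat f+\PP\{(g\hat v-1)(m-\tilde m)\}.
  \]
  By \ref{a:pos}, \ref{c:reg} and \ref{c:lim}, we have
  $\|\hat f-(\IF+\theta)\|=o_P(1)$. The first term is therefore
  $(\Pn-\PP)\IF+o_P(n^{-1/2})$. In the second term, substitute the
  identity
  \[
    g\hat v-1=(u-q)+(q-\hat q)+\frac{1-\hat q}{\hat g}\,(g-\hat g).
  \]
  The first summand contributes $R_n$. The other two contribute
  $o_P(n^{-1/2})$, by the Cauchy--Schwarz inequality, \ref{c:reg} and
  \ref{c:rate}.
\end{proof}

\end{document}
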